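# Ordering Long-Range Random Linear Graphs down to the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $n$ vertices at consecutive integers, join each pair at distance $k$ independently with probability $p_k$, where $1>p_1\ge p_2\ge\cdots$, and hide the positions. Let $\theta$ be the percolation probability of the same model on $\mathbb Z$. We show that no order computed from the graph has Kendall correlation asymptotically above $\theta$. If $p$ is summable and $p_k\ge ck^{-s}$ for some $s<2$, a polynomial-time algorithm that is given only $s$ attains $\theta$. If also $\theta>0$, it orders the largest component with $O(n\sum_{k\le n}kp_k)$ expected inversions, which is optimal up to a constant. For $p_k\sim\beta k^{-s}$ with $0<s\le1$, we find the optimal exponent of the number of inversions. Recovery at the borderline decay $k^{-2}$ is left open.

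## 1. Introduction

In a spatial network, each vertex has a hidden position and links are more likely between nearby vertices. When the positions lie on a line, recovering their order is the seriation problem [2]. Rocha, Janssen and Kalyaniwalla [15] posed it for *random linear graphs*, whose link probability decreases with distance. They treated a link probability that is constant up to distance $n/2$ and zero beyond, and showed that one adjacency eigenvector gives an order with $O(n^{9/5})$ inversions.

In this paper we ask how few edges are enough. We fix the link probability as a function of distance, so that the graph is a piece of long-range percolation on $\mathbb Z$ and its average degree may be bounded. Without a giant component, no order correlates with the true one. We show that, for summable link probabilities bounded below by $ck^{-s}$ with $s<2$, this is the only obstruction. As soon as a giant component exists, however small its density, almost all its pairs can be ordered correctly in polynomial time. We also determine the least expected number of wrong pairs, up to a constant factor.

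Much of the later work concerns dense data. Janssen and Smith [11] and Janssen, Lin and Smith [10] order graphs sampled from a graphon, where degrees are linear in $n$. Optimal rates for noisy bi-Lipschitz and Toeplitz matrices are obtained in [9, 3]. Chen, Kannan and Khanna [6] recover the order for two known link functions, provided the line is sampled densely enough.

Closest to our setting is the work of Abraham, Chechik, Kempe and Slivkins [1] on Kleinberg's small-world model [12], whose decay on the line is $1/k$. They recover latent distances when degrees are polylogarithmic, and at constant degree when a deterministic local structure, such as the lattice, is part of the graph. For random geometric graphs, where all edges are short, Dubin, Gorski and Michelen [8] show that graph distance in the giant component approximates the latent metric.

Our graphs contain no lattice, and their edges are not all short. If $p_k\sim\beta k^{-s}$ with $1<s<2$, about $n^{2-s}$ edges span a constant fraction of the line, and graph distances in the giant component are polylogarithmic [5]. The perturbation argument of [15] does not apply either, since the noise matrix has larger norm than the model matrix.

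We instead look for sets of vertices that are certain to be close together, order these sets, and attach the other vertices to them. Three of our devices have antecedents in [1]: short disjoint paths, growth from a clique, and counting edges between two sets. Ordering by two breadth-first searches is familiar from bandwidth heuristics [17], and our block construction follows [14, 4, 5]. The main work is to show that suitable sets exist throughout the percolating phase, and that attaching the other vertices loses only a constant factor against the best estimator.

## 2. Problem statement and main results

A *link function* is a sequence $1>p_1\ge p_2\ge\cdots\ge0$, not depending on $n$. The graph $G_\infty$ on $\mathbb Z$ contains each pair $uv$ independently with probability $p_{|u-v|}$, and $|u-v|$ is the *length* of the pair. Let $\theta$ be the probability that $0$ lies in an infinite component. If $\sum p_k=\infty$, then $\theta=1$.

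The random linear graph $G$ is the restriction of $G_\infty$ to $[n]=\{1,\dots,n\}$. Its largest component (the leftmost in case of a tie) is $\mathcal C$. We observe $G$ with uniformly random vertex labels. An *estimator* is any rule, possibly randomized and possibly depending on $p$, that orders the observed vertices. We write $\sigma(v)$ for the rank it gives to the vertex at position $v$.

A pair $u<v$ is *inverted* if $\sigma(u)>\sigma(v)$. The graph does not distinguish left from right. So for $X\subseteq[n]$, we define $D(\sigma,X)$ as the number of inverted pairs in $X$ under $\sigma$ or under its reverse, whichever is smaller. By [7], this is within a factor two of the total displacement in rank. The absolute value of Kendall's coefficient is
$$\tau(\sigma)=1-2D(\sigma,[n])\Big/\binom n2 .$$

We call $p$ *admissible with exponent $s$* in either of two cases:

- $1<s<2$, $\sum_kp_k<\infty$ and $\inf_k k^sp_k>0$;
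- $0<s\le1$ and $p_k\sim\beta k^{-s}$ for some $\beta>0$.

With $\alpha=\min(s,1)$, both cases give positive constants such that
$$c_0k^{-s}\le p_k\le C_0k^{-\alpha}.\tag{2.1}$$

The algorithm receives $s$ and a parameter $a>0$, which we always take below a threshold depending only on $s$. Put
$$\delta=\begin{cases}(2-s)/2,&s\ge1,\\(1-s)/2,&s<1,\end{cases}\qquad m=\lceil n^a\rceil,\qquad K=\Big\lceil\frac{40}{a\delta s}\Big\rceil .$$

**Algorithm 1.** Ties are broken by the labels.

1. Colour each edge red with probability $1/\log n$ and blue otherwise, independently.
2. Form sets of $m$ vertices, called *patches*, as follows.
   - If $s\ge1$, let $H$ join two vertices when there are $K$ edge-disjoint blue paths between them with at most $\sqrt{\log n}$ edges in total. For each $u$ whose component in $H$ has at least $m$ vertices, take the first $m$ vertices of a breadth-first search of $H$ from $u$.
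   - If $s<1$, start from each blue $K$-clique, and repeatedly add a vertex with at least $K$ blue neighbours in the current set. Stop and keep the set if it reaches size $m$.
3. The *skeleton* $S$ is the union of the patches. For each $u\in S$ fix a patch $T_u\ni u$. Let $\Gamma$ join $u,v\in S$ if $T_u$ and $T_v$ intersect or have at least $K$ red edges between them. If $\Gamma$ is empty or disconnected, return any order.
4. Take $z_0\in S$ and a vertex $z$ farthest from $z_0$ in $\Gamma$. Sort $S$ by distance from $z$ in $\Gamma$, and let $\pi(u)$ be the rank of $u$.
5. Let $X$ be the set of vertices connected to $S$ in $G$. Give each $v\in X$ a *root* $f(v)\in S$ by the first rule that applies.
   - If $v\in S$, take $v$.
   - If $v$ has at least $K$ neighbours in $S$, choose $K$ of them whose ranks $\pi$ have the smallest range, and take one of these.
   - Take the first vertex of $S$ discovered by a breadth-first search of $G$ from $v$.
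6. Sort $X$ by $\pi(f(v))$. Insert the remaining vertices, in random order, in the middle of this list.

The graph $H$ is computed by minimum-cost flows, and $K$ is a constant, so the running time is polynomial. Our first theorem identifies the best possible rank correlation.

**Theorem 1.** *(i) For every link function, every estimator and every $\varepsilon>0$, we have $\mathbb P(\tau(\sigma)>\theta+\varepsilon)\to0$.*

*(ii) If $p$ is admissible, the output of Algorithm 1 satisfies $\tau(\sigma)\to\theta$ in probability.*

At bounded degree, the error inside the giant component is governed by
$$\Sigma_n=\sum_{k\le n}kp_k,$$
which is $o(n)$ when $p$ is summable.

**Theorem 2.** *Let $p$ be admissible with $1<s<2$, and let $\theta>0$. There are $c,C>0$ such that, for large $n$, Algorithm 1 satisfies*
$$\mathbb E\,D(\sigma,\mathcal C)\le Cn\Sigma_n,$$
*while every estimator satisfies $\mathbb E\,D(\sigma,\mathcal C)\ge cn\Sigma_n$.*

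For slower decay we measure the error on the whole graph.

**Theorem 3.** *Let $p_k\sim\beta k^{-s}$ be a link function with $0<s\le1$. Put $\kappa=2-2\beta$ if $s=1$ and $\beta<1/2$, and $\kappa=1$ otherwise. Every estimator has $\mathbb E\,D(\sigma,[n])\ge n^{\kappa-o(1)}$. For every $\varepsilon>0$, Algorithm 1 with $a$ small in terms of $s$ and $\varepsilon$ has $\mathbb E\,D(\sigma,[n])=O(n^{\kappa+\varepsilon})$.*

For power laws with $1<s<2$, both $\theta=0$ and $\theta>0$ occur [14]. For $s>2$ we always have $\theta=0$ [16]. The theorems therefore cover every exponent except $2$.

**Corollary 4.** *For a link function $p_k\sim\beta k^{-s}$, the optimal performance is as follows.*

| Regime | Limit of $\tau$ | Expected inversions |
|---|---|---|
| $0<s<1$, or $s=1$ and $\beta\ge1/2$ | $1$ | $n^{1+o(1)}$ |
| $s=1$ and $\beta<1/2$ | $1$ | $n^{2-2\beta+o(1)}$ |
| $1<s<2$ and $\theta>0$ | $\theta$ | $\Theta(n^{3-s})$ within $\mathcal C$ |
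| $\theta=0$, in particular $s>2$ | $0$ | $(1/4+o(1))n^2$ |

Section 3 studies the patches and Section 4 orders the skeleton. Section 5 proves the guarantees for Algorithm 1, and Section 6 proves the limits that hold for all estimators.

In Sections 3–5, $p$ is admissible, $\theta>0$ and $n$ is large. The constants $c,C$ may depend on $p$, $s$ and $a$, but the exponent in $m^{O(1)}$ depends only on $s$. An event is *likely* if its probability is $1-O(n^{-3})$. The failure of a likely event contributes $O(1/n)$ to the expected number of inversions. In these sections we condition on the labels.

## 3. The patches of the random graph

Put $r=m^{(2-\delta)/s}$ and $B=r/m$. Thus $B^s=m^\delta$ if $s\ge1$, and $B^s=m^{1+\delta}$ if $s<1$. This section shows that patches are short and occur all along the line.

**Theorem 5.** *It is likely that $|u-v|\le r$ whenever $u$ and $v$ lie in a common patch, and that $S$ meets every subinterval of $[n]$ with at least $r/2$ vertices.*

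We begin with $s\ge1$.

**Lemma 6.** *If $s\ge1$, it is likely that every edge of $H$ has length at most $B$.*

*Proof.* Let $\lambda=1+2\sum_{k\le n}p_k=O(\log n)$. A path with $t$ edges from $u$ to $v$ has a step of length at least $|u-v|/t$. Fix its index, and sum over the earlier steps starting from $u$ and the later steps starting from $v$. By (2.1), the expected number of paths with $t$ edges is at most $C_0t^2\lambda^{t-1}/|u-v|$. The sum over $t\le\sqrt{\log n}$ is at most $n^{o(1)}/|u-v|$.

Edge-disjoint paths are present independently. Hence, if $|u-v|>B$,
$$\mathbb P(uv\in H)\le(n^{o(1)}/B)^K\le n^{-10+o(1)}.$$
A union bound over the pairs completes the proof. ∎

To show that $H$ has a large component, we start from a result of Berger.

**Lemma 7** ([4, Lemma 2.3], in dimension one). *Suppose that all $p_k$ are positive, that $\liminf k^{s'}p_k>0$ for some $1<s'<2$, and that $\theta>0$. For all $\varepsilon,A>0$ there is an $M$ such that, with probability greater than $1-\varepsilon$, the graph induced on $[M]$ has a component with at least $AM^{s'/2}$ vertices.*

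We realize all graphs with independent uniform variables $U_e$. A pair $e$ with link probability $p_e$ is an edge if $U_e\le p_e$, and it is blue if $U_e\le(1-1/\log n)p_e$. For a constant $\zeta\in(0,1/2)$, let $G'$ consist of the pairs with $U_e\le(1-\zeta)p_e$. For large $n$, all edges of $G'$ are blue.

Let $\gamma=(2-s)/8$ and apply Lemma 7 with $s'=2-2\gamma$. Taking $A$ large forces $M$ to be as large as we wish. We may thus choose a large $M$ such that $[M]$ contains a connected set of at least $M^{1-\gamma}$ vertices with probability greater than $1-1/(4K)$. This event involves finitely many pairs. By continuity, we can then fix $\zeta$ so that the same holds in $G'$.

Define
$$L_0=KM+1,\qquad b_j=\lceil L_j^\gamma\rceil,\qquad L_{j+1}=b_jL_j,\qquad \eta_j=2^{-j-1}.$$
The *blocks of level $j$* are obtained by cutting $[n]$ after each multiple of $L_j$ that is at most $n-L_j$. They have $L_j$ vertices, except that the last may have up to $2L_j-1$. A block of level $j+1$ is a union of between $b_j$ and $2b_j$ blocks of level $j$, its *children*.

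We now define *good* blocks. Each carries $K$ disjoint sets, called *lanes*, that are connected in $G'$.

- A block of level $0$ begins with $K$ intervals of $M$ vertices. It is good if each interval contains a connected set of at least $M^{1-\gamma}$ vertices. One such set per interval, chosen by a fixed rule, gives the lanes.
- A block of level $j+1$ is good if at most a fraction $\eta_j$ of its children are not good and, for each $i$, the $i$th lanes of any two good children are joined by an edge of $G'$. Its $i$th lane is the union of the $i$th lanes of its good children.

A *cell* of a good block $I$ is a level-0 block inside $I$ that is good together with all its ancestors up to $I$. Since $\prod_j(1-\eta_j)>1/4$, a good block of level $j$ has at least $L_j/(4L_0)$ cells. Each of its lanes has at least $\rho L_j$ vertices, where
$$\rho=M^{1-\gamma}/(4L_0)\ge L_0^{-2\gamma}.$$
By induction, any two vertices of a lane are joined inside it by a path with fewer than $2^jM$ edges.

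The last vertex of a cell lies in no lane. We call it a *hub* if it has a $G'$-neighbour in each of the $K$ lanes of that cell. A block is *sound* if it is good and one of its cells has a hub. Soundness depends only on the pairs inside the block.

**Lemma 8.** *If $M$ is large enough, a block of level $j$ fails to be sound with probability at most $C\exp(-L_j^{\gamma/4})$.*

*Proof.* Let $q_j$ be the largest probability that a block of level $j$ is not good. We have $q_0\le\eta_0/2$. Suppose that $q_j\le\eta_j/2$.

The children of a block are independent. By Hoeffding's inequality, too many of them fail to be good with probability at most $\exp(-b_j\eta_j^2/2)$. Given the children, two specified lanes in different children are not joined with probability at most
$$\exp\big(-\tfrac12c_0\rho^2L_j^2(2L_{j+1})^{-s}\big)\le\exp(-c_0L_j^{2\gamma}/32).$$
Here we used $L_{j+1}\le2L_j^{1+\gamma}$ and $2-s=8\gamma$. Since $L_j\ge L_0^{(1+\gamma)^j}$, a large $M$ gives, for every $j$,
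$$q_{j+1}\le\exp(-L_j^{\gamma/2})+4Kb_j^2\exp(-c_0L_j^{2\gamma}/32)\le\exp(-L_{j+1}^{\gamma/4})\le\eta_{j+1}/2 .$$
This closes the induction. The required size of $M$ does not depend on $\zeta$.

The pairs that decide the hubs play no part in goodness. Each cell therefore has a hub independently, with conditional probability at least $(p_{2L_0}/2)^K$. So a good block of level $j$ has no hub with probability at most $e^{-cL_j}$. ∎

Let $J$ be the first level with $L_J\ge(\log n)^{8/\gamma}$. Then $L_J=(\log n)^{O(1)}$ and $2^J=(\log\log n)^{O(1)}$. Let $G^\circ$ be the part of $G'$ inside the blocks of level $J$. Let $W$ be the set of hubs of the cells of the good blocks of level $J$. Note that $W$ is determined by $G^\circ$.

*Proof (Theorem 5, $s\ge1$).* By Lemma 8, it is likely that every block of level $J$ is sound. It is also likely that the $i$th lanes of any two consecutive such blocks are joined in $G'$, for every $i$, since each failure has probability at most $\exp(-cL_J^{2-s})$.

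On these events, two hubs in the same or in consecutive blocks are joined by $K$ edge-disjoint blue paths, one through the lanes of each index. These have $O(K2^JM)=o(\sqrt{\log n})$ edges in total, so the two hubs are adjacent in $H$. Since $|W|\ge n/(2L_J)\ge m$, we conclude that
$$W\subseteq S,\quad\text{and }W\text{ lies in one component of }H.\tag{3.1}$$
The set $W$ meets every interval of $4L_J\le r/2$ vertices. Finally, a patch is connected in $H$, so by Lemma 6 its diameter is at most $mB=r$. ∎

*Proof (Theorem 5, $s<1$).* Take $x_1<\dots<x_K$, with gaps $g_i=x_{i+1}-x_i$. For $i<j$, the pair $x_ix_j$ has probability at most $C_0(g_ig_{j-1})^{-s/2}$. Each gap occurs $K$ times in these bounds, so the vertices form a clique with probability at most $C\prod_ig_i^{-sK/2}$. Thus the expected number of $K$-cliques is $O(n)$, and the expected number having a gap larger than $B$ is $O(nB^{1-sK/2})=O(n^{-3})$.

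Condition on a given $K$-set being a blue clique. Grow it, revealing the pairs at a vertex when that vertex enters the set. Fix another vertex $x$. While $x$ is outside the set, at most $m$ pairs at $x$ are revealed. Each one longer than $B$ is blue with conditional probability at most $C_0B^{-s}$. So $K$ such pairs are blue with probability at most
$$(C_0mB^{-s})^K=(C_0m^{-\delta})^K=O(n^{-40}).$$
Summing over $x$ and the cliques, it is likely that every added vertex is within $B$ of an earlier one. All patches then have diameter at most $mB=r$.

Call an interval of $m$ vertices *self-spanning* if, for each $i$, its $i$th vertex has at least $\min(i-1,K)$ blue neighbours among its predecessors in the interval. These $m$ conditions are independent. For fixed $i$, the $i$th holds with probability bounded away from zero, and by Chernoff's bound it fails with probability at most $C\exp(-ci^{1-s})$. An interval is therefore self-spanning with probability at least a constant $c>0$.

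The growth from the first $K$ vertices of a self-spanning interval reaches size $m$, because the first missing vertex of the interval is always eligible. For $s<1$, let $W$ be the set of first vertices of self-spanning intervals. Then $W\subseteq S$. Disjoint intervals are independent, so it is likely that $W$ meets every interval with at least $m\log^2n$ vertices, and $m\log^2n\le r/2$. ∎

## 4. The order of the skeleton

Put $R=2r+m^{3/\alpha}$ and $\Lambda=R(R+1)^2=m^{O(1)}$.

**Theorem 9.** *It is likely that, after reversing $\pi$ if necessary, $\pi(u)<\pi(v)$ for all $u,v\in S$ with $v-u>\Lambda$.*

The red edges played no part in forming the patches. We use them to show that $\Gamma$ lies between two unit interval graphs.

**Lemma 10.** *It is likely that $\Gamma$ contains every pair of $S$ of length at most $r$, and no pair of length greater than $R$.*

*Proof.* By Hoeffding's inequality and a union bound over at most $n^{2m}$ choices, it is likely that any two disjoint $m$-sets have at least $(1-p_1)m^2/2$ non-blue pairs between them. Condition on a blue graph with this property that also satisfies Theorem 5. Each non-blue pair $e$ is now red independently, with probability between $p_e/\log n$ and $p_e/(1-p_1)$.

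Suppose that $|u-v|\le r$ and that $T_u,T_v$ are disjoint. All pairs between them have length at most $3r$. The number of red edges between them thus has mean at least $cm^2r^{-s}/\log n=cm^\delta/\log n$, and it is below $K$ with probability $n^{-\omega(1)}$.

Suppose that $|u-v|>R$. Then the patches are disjoint, and all pairs between them are longer than $m^{3/\alpha}$. The mean is at most $C/m$, so there are $K$ red edges with probability at most $(C/m)^K=O(n^{-40})$. A union bound completes the proof. ∎

*Proof (Theorem 9).* Assume the conclusions of Theorem 5 and Lemma 10. Consecutive vertices of $S$ are adjacent in $\Gamma$, so the distance $d$ in $\Gamma$ satisfies
$$|u-v|/R\le d(u,v)\le|u-v|.$$
Let $Q=R^2+R$. We claim that, for $y,u,v\in S$,
$$y\le u\ \text{ and }\ v>u+Q\quad\Longrightarrow\quad d(y,u)<d(y,v).\tag{4.1}$$
Let $x$ be the first vertex with $x\ge u$ on a shortest path from $y$ to $v$. Then $x\le u+R$, so $d(x,u)\le R<d(x,v)$. Adding $d(y,x)$ proves the claim.

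By symmetry, assume that $z\le z_0$. Since $z$ is farthest from $z_0$, the mirror image of (4.1) shows that $S$ has no vertex below $z-Q$. Now let $v-u>\Lambda=Q+QR$. If $u\ge z$, then $d(z,u)<d(z,v)$ by (4.1). If $u<z$, then $d(z,u)\le Q$, while $v-z>QR$ gives $d(z,v)>Q$. ∎

## 5. Counting the misplaced vertices

Define the *drift* of $v\in X$ as $\Delta_v=|v-f(v)|$, and put $\Delta_v=n$ for $v\notin X$.

**Lemma 11.** *On the event of Theorem 9, for $Y=X$ and for $Y=[n]$,*
$$D(\sigma,Y)\le2n\Lambda+4\sum_{v\in Y}\Delta_v.$$

*Proof.* Orient the order as in Theorem 9. If a pair $u<v$ in $X$ is inverted, then $f(v)-f(u)\le\Lambda$, and hence $v-u\le\Lambda+2\max(\Delta_u,\Delta_v)$. The last inequality is trivial if $u$ or $v$ is outside $X$. Charge each inverted pair to an endpoint of larger drift. ∎

We first treat $1<s<2$. Fix $v$, and let $v_1=v,v_2,\dots$ be the vertices in the order in which a breadth-first search of $G$ from $v$ processes them. Step $i$ reveals $U_e$ for all remaining pairs $e$ at $v_i$. Let $N$ be the first $i$ such that $v_i$ lies in $W$ or has a neighbour in $W$. If there is none, let $N$ be the size of the component of $v$.

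**Lemma 12.** *Uniformly in $v$ and $i\le n$, we have $\mathbb P(N>i)\le C\exp(-i^c)+O(n^{-5})$. In particular, $\mathbb EN\le C$.*

*Proof.* We may assume $i\ge L_0^4$. Let $j\le J$ be the largest level with $L_j\le i^{1/4}$. Call a vertex *covered* if its blocks of levels $j,\dots,J$ are all sound. A covered vertex has a vertex of $W$ within distance $2L_j$.

When the search is about to process its first vertex in a block, no pair inside that block has been revealed. The soundness of the block is then independent of the past. By Lemma 8, the probability that one of $v_1,\dots,v_i$ is not covered is at most
$$Ci\sum_{l\ge j}\exp(-L_l^{\gamma/4})\le C'i\exp(-L_j^{\gamma/4}).$$
If $j<J$, then $L_j\ge L_{j+1}^{1/2}\ge i^{1/8}$, and this is at most $C'i\exp(-i^{\gamma/32})$. If $j=J$, it is $O(n^{-5})$.

For a second estimate, condition on $G^\circ$, which determines $W$ and the covered vertices. Suppose that $N\ge t$ and that $v_t$ is covered but not in $W$. Take $w\in W$ within $2L_j$ of $v_t$. The vertex $w$ has not been processed, so the search has not revealed the pair $v_tw$. This pair is an edge of $G$ with conditional probability at least $\zeta p_{2L_j}$. Therefore
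$$\mathbb P(N>i\text{ and }v_1,\dots,v_i\text{ are covered})\le(1-\zeta p_{2L_j})^i\le e^{-c\sqrt i}.$$
Adding the two estimates proves the lemma. ∎

Let $\mathcal C_\infty$ be the set of vertices in infinite components of $G_\infty$. For any summable $p$,
$$\mathbb E\,\#\{\text{edges of }G_\infty\text{ leaving }[n]\}=2\sum_k\min(k,n)p_k=o(n).\tag{5.1}$$

**Lemma 13.** *If $1<s<2$, it is likely that $X=\mathcal C$. Moreover, $\mathbb E\,|\mathcal C\,\triangle\,(\mathcal C_\infty\cap[n])|=o(n)$.*

*Proof.* A component of $G$ that misses $W$ has size $N$ for each of its vertices. By Lemma 12, it is likely that all such components have fewer than $m$ vertices. By (3.1), $W$ lies in a single component, and every vertex of $S$ lies in a component with at least $m$ vertices. Hence $X$ and $\mathcal C$ both equal the component of $W$.

On this event, a vertex of $\mathcal C\setminus\mathcal C_\infty$ lies in a finite component of $G_\infty$ of size at least $m$, which has probability $o(1)$. A vertex of $[n]$ in $\mathcal C_\infty\setminus\mathcal C$ either has $N>i$, or lies in a component of $G$ with at most $i$ vertices and an edge leaving $[n]$. By (5.1), the expected number of these vertices is at most $Cn\exp(-i^c)+i\cdot o(n)$. Let $n\to\infty$ and then $i\to\infty$. ∎

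*Proof (Theorem 2, upper bound).* Let $\mathcal F_i$ be generated by $G^\circ$ and the first $i$ steps of the search from $v$. Then $\{N\ge i\}\in\mathcal F_{i-1}$. Let $Y_i$ be the total length of the edges longer than $2L_J$ that are revealed at step $i$. These pairs are independent of $\mathcal F_{i-1}$, so $\mathbb E[Y_i\mid\mathcal F_{i-1}]\le2\Sigma_n$.

Suppose that $W\subseteq S$ and $v\in X$. Under each of the three rules for roots, $f(v)$ is discovered within $N$ steps. Its path from $v$ in the search tree has at most $N$ edges, all revealed in those steps. Thus
$$\Delta_v\le2L_JN+\sum_{i\le N}Y_i .$$
The right side has expectation at most $2(L_J+\Sigma_n)\mathbb EN\le C(L_J+\Sigma_n)$.

For small $a$ we have $\Sigma_n\ge cn^{2-s}\ge\Lambda+L_J$. Lemmas 11 and 13 now give $\mathbb E\,D(\sigma,\mathcal C)\le Cn\Sigma_n$. ∎

For $s\le1$, a vertex may have many distant neighbours, and the second rule for roots becomes essential. Let $g_v$ be the least integer $g\ge m$ such that $v$ has $K$ neighbours in $S$ within distance $g$. Put $g_v=n$ if there is none.

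**Lemma 14.** *It is likely that $\Delta_v\le m^{O(1)}g_v^{1/\alpha}$ for every $v$.*

*Proof.* Consider an interval of $w$ vertices, all at distance at least $(wm)^{1/\alpha}$ from $v$. By (2.1), it contains $K$ neighbours of $v$ with probability at most $(C_0/m)^K$. It is likely that this happens for no vertex and no interval.

We may assume that $v$ gets its root by the second rule, as the bound is trivial otherwise. By Theorem 9, $\pi$ differs from the true rank in $S$ by at most $\Lambda$. The ranks $\pi$ of the $K$ selected neighbours therefore have range at most $2g_v+2\Lambda$, and their true ranks have range at most $2g_v+4\Lambda$. By Theorem 5, they lie in an interval of $w\le r(2g_v+4\Lambda)+1$ vertices. The first paragraph gives $\Delta_v\le w+(wm)^{1/\alpha}$. ∎

*Proof (Theorem 3, upper bound).* First let $s<1$. The set $W$ depends only on pairs shorter than $m$, and it is likely to meet every interval of at least $r/2$ vertices. Condition on such a $W$, and let $g=(rm)^{1/(1-s)}$, which is below $n/3$ for small $a$. Every $v$ has at least $g/r$ vertices of $W$ at distances between $m$ and $g$. The expected number of its neighbours among them is at least $c_0g^{1-s}/r=c_0m$. So it is likely that $g_v\le g$ for all $v$, and Lemmas 11 and 14 give $\mathbb E\,D(\sigma,[n])\le nm^{O(1)}$.

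Now let $s=1$. To obtain the exact exponent, we show that almost every vertex is in the skeleton. Condition on a $G^\circ$ for which all blocks of level $J$ are sound, and put $t=\lfloor(\log n)^{1/4}\rfloor$. Call $x\le n-m$ *linked* if, for each $i$, it has a $G'$-edge to the $i$th lane of one of the $t$ blocks of level $J$ following its own. Then
$$\mathbb P(x\text{ is not linked}\mid G^\circ)\le K\exp\Big(-\tfrac12c_0\rho\sum_{l\le t}\frac1{l+2}\Big)=o(1).$$
Given $G^\circ$, these events are independent for different $x$, and independent of all pairs longer than $m$.

Suppose that the lanes of consecutive blocks are joined, as in the proof of Theorem 5. A linked vertex then has $K$ edge-disjoint blue paths to a hub in the next block, with $O(Kt2^JM)=o(\sqrt{\log n})$ edges in total. So it is likely that all linked vertices lie in $S$.

Fix $m<v\le n-2m$ and $m\le g\le n/3$, and put $d_v=\min(v-1,\,n-m-v)$. Let $Z$ count the linked neighbours of $v$ at distances in $(m,g]$. It is a sum of conditionally independent indicators, with mean
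$$\mu\ge(\beta-o(1))\Big(\log\frac gm+\log\frac{\min(g,d_v)}m\Big)-O(1).$$
For every fixed $h>0$, we have $\mathbb P(Z<K\mid G^\circ)\le e^{hK}\exp(-(1-e^{-h})\mu)$. Taking $h$ large, we obtain, for every $0\le\beta'<\beta$,
$$\mathbb P(g_v>g)\le C\Big(\frac{m^2}{g\min(g,d_v)}\Big)^{\beta'}+O(n^{-3}).\tag{5.2}$$

Choose $\beta'=\max\{0,\min(\beta,1/2)-a\}$ and sum (5.2) over $g$ and $v$. For $g>n/3$ use monotonicity, and for the $3m$ excluded vertices use $g_v\le n$. This gives
$$\sum_v\mathbb E\,g_v\le Cnm+Cm\sum_{m<v\le n-2m}\ \sum_{g\le n}\big(g^{-2\beta'}+g^{-\beta'}d_v^{-\beta'}\big)\le C'mn^{2-2\beta'}\le C'm^3n^\kappa .$$
Lemmas 11 and 14 yield $\mathbb E\,D(\sigma,[n])\le m^{O(1)}n^\kappa$. In both cases it remains only to take $a$ small. ∎

*Proof (Theorem 1(ii)).* If $\theta=0$, the claim follows from part (i), proved in Section 6. If $s<1$, it follows from Theorem 3. If $s=1$, apply (5.2) with $g=m^2$ and $\beta'=\beta/2$. By Lemma 14, all but $o(n)$ vertices in expectation have drift $m^{O(1)}=o(n)$, and Lemma 11 gives $\tau\to1$.

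Let $s>1$ and $\theta>0$. All limits below are in probability. By Lemma 13 and the ergodic theorem, $|\mathcal C\cap[1,xn]|/n\to\theta x$ for every $x\in[0,1]$. By Theorem 2, $D(\sigma,\mathcal C)=o(n^2)$. So, up to reversal, the first half of the sorted list of $X=\mathcal C$ differs from $\mathcal C\cap[1,n/2]$ in $o(n)$ vertices.

The pairs inside $\mathcal C$ contribute $\theta^2$ to Kendall's coefficient. The pairs outside $\mathcal C$ are in random order and contribute $0$. The mixed pairs contribute
$$2\theta(1-\theta)\int_0^1|2x-1|\,dx=\theta(1-\theta).$$
The total is $\theta$. ∎

## 6. Errors that no estimator avoids

Most of our lower bounds come from symmetries of the graph. Let $\phi$ be a random automorphism of $G$, chosen using only $G$ and fresh randomness. Composing the labelling with $\phi^{-1}$ leaves the observed graph unchanged. The new labelling is again uniform and independent of $G$. Hence, for every estimator,
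$$(G,\sigma\circ\phi^{-1})\ \text{ has the same law as }\ (G,\sigma).\tag{6.1}$$

*Proof (Theorem 1(i)).* We may assume $\theta<1$, so that $p$ is summable. A *shape* is a finite connected graph on a subset of $\mathbb Z$, taken up to translation. Choose finitely many shapes of positive probability such that the component of $0$ has one of them with probability $1-\theta'$, where $\theta'<\theta+\varepsilon/2$.

By the ergodic theorem and (5.1), the components of $G$ of each chosen shape have positive density and are asymptotically equidistributed in $[n]$. The remaining vertices are equidistributed with density $\theta'$. Let $\phi$ permute the components of each chosen shape uniformly at random, by translations, and fix all other vertices. By (6.1), $\tau(\sigma)$ has the law of $|T|$, where
$$T=\binom n2^{-1}\sum_{u<v}\operatorname{sgn}(\sigma(u)-\sigma(v))\operatorname{sgn}(\phi(u)-\phi(v)).$$

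Condition on $G$ and $\sigma$. For up to four vertices in distinct permuted components, the values $\phi(\cdot)/n$ are asymptotically independent and uniform on $[0,1]$. Only a fraction $O(1/n)$ of quadruples have two vertices in the same permuted component. Thus the conditional variance of $T$ is $o(1)$.

The conditional mean of $\operatorname{sgn}(\phi(u)-\phi(v))$ is $o(1)$ if $u,v$ lie in distinct permuted components. It is $2u/n-1+o(1)$ if only $v$ lies in a permuted component. The conditional mean of $T$ therefore has absolute value at most
$$\theta'^2+2\theta'(1-\theta')\int_0^1|2x-1|\,dx+o(1)=\theta'+o(1).$$
Chebyshev's inequality completes the proof. ∎

For the finer bounds we exchange *twins*, that is, vertices with the same set of neighbours.

**Lemma 15.** *Suppose that $G$ determines a set $Y$, disjoint pairs of twins $x_i<y_i$ in $Y$, and a set $Z\subseteq Y$ disjoint from these pairs. Let $w_i=|Z\cap(x_i,y_i)|$ and $w=\sum_iw_i$. Then every estimator satisfies*
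$$\mathbb E\,D(\sigma,Y)\ge\mathbb Ew-\sqrt{n\,\mathbb Ew}.$$

*Proof.* Let $\phi$ exchange each pair of twins independently with probability $1/2$. Consider the $2w_i$ pairs $x_iz$ and $zy_i$ with $z\in Z\cap(x_i,y_i)$. If $I_i$ of them are inverted, then exchanging $x_i$ and $y_i$ changes this number to $2w_i-I_i$.

Given $G$ and $\sigma$, the total number $I$ of such inversions under $\sigma\circ\phi^{-1}$ thus has mean $w$ and variance at most $\sum_iw_i^2\le nw$. Also
$$D(\sigma\circ\phi^{-1},Y)\ge\min(I,2w-I)=w-|I-w|.$$
Take expectations, and use (6.1) and the Cauchy–Schwarz inequality. ∎

*Proof (Theorem 2, lower bound).* For each vertex of $\mathcal C$ adjacent to at least two leaves, take its leftmost and rightmost leaves as twins. Let $Y=\mathcal C$, and let $Z$ consist of the vertices of $\mathcal C$ of degree at least two. Since $\Sigma_n\to\infty$, Lemma 15 reduces the claim to $\mathbb Ew\ge cn\Sigma_n$.

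Call a vertex *ordinary in $G_\infty$* if it lies in $\mathcal C_\infty$ and its degree is between $2$ and $t$. Fix $t$ so that this has positive probability. The law of $G_\infty$ is mixing under translations. So we can fix $j\ge1$ such that, for all large $k$, the event that $0$ is ordinary and both $j$ and $k$ are isolated has probability at least $c$. By the ergodic theorem, the interval $(j,k)$ contains at least $ck$ ordinary vertices with probability tending to one.

Define *ordinary in $G$* in the same way, using $\mathcal C$ and the degrees in $G$. By Lemma 13 and (5.1), the two notions differ on $o(n)$ vertices of $[n]$ in expectation. There is therefore a $k_0$ such that, for large $n$ and all $k_0\le k\le n/2$,
$$\sum_{y\le n-k}\ \sum_{y+j<z<y+k}\mathbb P(y,z\text{ are ordinary and }y+j,\,y+k\text{ are isolated in }G)\ge cnk .$$

To a graph in one of these events, add the edges from $y$ to $y+j$ and $y+k$. For fixed $y$ and $k$, this map is injective and multiplies probabilities by at least $p_jp_k$. In the new graph, $y\in\mathcal C$ has degree at most $t+2$, and $z\in Z$ lies between the two extreme leaves of $y$. A given new graph and pair $(y,z)$ arise from at most $t+2$ values of $k$. Hence
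$$\mathbb Ew\ge\frac{cp_j\,n}{t+2}\sum_{k_0\le k\le n/2}kp_k\ge c'n\Sigma_n .$$
The last step uses the monotonicity of $p$ and $\Sigma_n\to\infty$. ∎

*Proof (Theorem 3, lower bound).* We first show that $\mathbb E\,D(\sigma,[n])\ge cn$. Let $\mathbb P^*$ be the law obtained by exchanging positions $i$ and $i+1$ in $G$. Coupling pair by pair, the graphs under $\mathbb P$ and $\mathbb P^*$ can be made equal with probability at least
$$\prod_k\big(1-(p_k-p_{k+1})\big)^4\ge(1-p_1)^4=:q.$$
Let $A_x$ be the event that $x$ has the middle rank among $i,i+1,i+2$. Then
$$\mathbb P(A_{i+1})=\mathbb P^*(A_i)\le\mathbb P(A_i)+1-q\le2-q-\mathbb P(A_{i+1}).$$
So $A_{i+1}$ fails with probability at least $q/2$. When it fails, the triple contains an inversion under both $\sigma$ and its reverse. Summing over $\lfloor n/3\rfloor$ disjoint triples gives the bound.

Now let $s=1$ and $\beta<1/2$. Every vertex is isolated with probability at least $\prod_{k\le n}(1-p_k)^2=n^{-2\beta+o(1)}$. Two vertices are both isolated with probability at most $(1-p_1)^{-1}$ times the product of their individual probabilities. By the Paley–Zygmund inequality, the first third of $[n]$ has at least $n^{1-2\beta-o(1)}$ isolated vertices with probability at least $c$, and so does the last third. Both events are decreasing, so Harris's inequality gives them joint probability at least $c^2$.

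Pair as many isolated vertices of the first third as possible with isolated vertices of the last third, and let $Z$ be the middle third. Then $\mathbb Ew\ge n^{2-2\beta-o(1)}$, and Lemma 15 with $Y=[n]$ completes the proof. ∎

## 7. Final remarks

Theorem 2 shows where the error lies at bounded degree. For any $\varepsilon>0$, a small $a$ lets the skeleton be ordered to within distance $n^\varepsilon$, however close the model is to the percolation threshold. Leaves attached by long edges already account for the optimal number of inversions, up to a constant. We have not determined that constant, or the factor $n^{o(1)}$ in Theorem 3.

For $p_k\sim\beta k^{-2}$, Theorem 1(i) applies, but we have not proved recovery when $\theta>0$. Lemma 8 needs the expected number of edges between neighbouring lanes to grow as a power of their size, and this fails at $s=2$. At that exponent $\theta$ jumps at the critical point [13]. If the best Kendall correlation is still $\theta$ there, it jumps as well.
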